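# An effective Mahalanobis distance for the high-dimensional Behrens–Fisher problem in Gaussian factor models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a power of $\log p$, which mean differences can be detected in the two-sample Behrens–Fisher problem when each population follows its own latent factor model. The data are normal, the noise is spherical with a separate unknown variance in each group, the number of factors is bounded, and the dimension $p$ is comparable to both sample sizes. The two loading matrices are arbitrary apart from a polynomial bound on their size, so pervasive, weak and critical factors may occur together and at any angles. The answer is one number $\Delta$, a Mahalanobis distance with a matrix ridge that solves an explicit equation. Every level-$\alpha$ test has power at most $\alpha+C\Delta+o(1)$ at some approximate rotation of the given configuration. Conversely, a single test is consistent whenever $\Delta^2$ exceeds a fixed power of $\log p$. This test knows only a bound on the number of factors, and its finite-sample level is at most $\alpha$ for normal data with any covariance matrices. It runs in quasi-polynomial time.

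*Key words:* Behrens–Fisher problem, Detection boundary, High-dimensional data, Latent factor model, Weak factors.

*2020 Mathematics Subject Classification:* 62H15, 62H25, 62C20.

## 1. Introduction

Consider two independent samples $x_{g1},\dots,x_{gn_g}$, $g=1,2$, from $p$-variate populations with mean vectors $\mu_g$ and unknown, possibly different, covariance matrices $\Sigma_g$. We study the problem

$$\mathcal H:\mu_1=\mu_2,\qquad \mathcal A:\mu_1\ne\mu_2 \tag{1.1}$$

when $p$ is large.

The tests of Bai and Saranadasa (1996) and Chen and Qin (2010) use the Euclidean length of the difference of sample means, and their normal calibration fails in the presence of strong common factors. Ma et al. (2015) corrected the calibration for a factor model shared by both groups. Hyodo et al. (2023) allowed each group its own pervasive factors, and Wang and Xu (2022) allowed arbitrary covariance matrices. These results settle the asymptotic level.

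Less is known about the attainable power. Aoshima and Yata (2018) and Wang and Xu (2018) gain power by removing estimated leading components. P. Wang (2026) attains the known-covariance maximin power against shifts orthogonal to those components. Li et al. (2020) and Robinson and Latimer (2025) optimize over regularized Hotelling statistics under a common covariance matrix. Blanchard and Fermanian (2021) give separation rates for the worst direction of the shift. To our knowledge, no earlier result says whether a *given* mean difference is detectable under a *given* pair of unknown loading matrices. The difficulty is that a weak factor can be learned only in part, and how much of it can be learned depends on the factors of the other group.

We answer this question for the model

$$x_{gi}=\mu_g+B_gz_{gi}+\sigma_g\epsilon_{gi},\qquad z_{gi}\sim N_{d_g}(0,I),\quad \epsilon_{gi}\sim N_p(0,I), \tag{1.2}$$

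with all $z_{gi}$ and $\epsilon_{gi}$ independent. It is the model of Hyodo et al. (2023) with normal variables and spherical noise. We keep their regime of a bounded number of factors and $p\asymp n_1\asymp n_2$. We drop pervasiveness and ask only that the loadings be polynomially bounded. Detectability is then governed by the distance $\Delta$ defined in (2.1)–(2.2). The impossibility result has no logarithmic loss. The test loses a power of $\log p$ and is not meant for practical use.

Equation (2.1) extends a known one. Without the first term on its right side, it is the Gaussian-prior fixed-point equation of Bayes estimation in low-rank matrix models (Lelarge and Miolane, 2019; Barbier and Reeves, 2020). Recovery thresholds for several correlated matrices were found by Z. Li (2025) and Yang et al. (2026). That theory describes overlaps between estimated and true loadings that are of order one. Testing depends on overlaps of every order between $p^{-1/2}$ and $1$, and the additional term accounts for them.

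The proofs borrow several devices. The lower bound combines the van Trees inequality with the revealing of a few latent variables (Montanari, 2008). The test uses the contrasts of Scheffé (1943), some of which are reserved for calibration as in P. Wang (2026). Its directions come from a block Lanczos reduction, as in Bloemendal and Virág (2016), which we analyse by sequential conditioning, as in Bolthausen (2014).

Section 2 defines $\Delta$ and states the results. Section 3 evaluates $\Delta$ in examples, and Section 4 concludes. The proofs are in the Appendix.

### 1.1. Notational convention

We write $\|\cdot\|$ for the Euclidean or spectral norm, $|\cdot|$ for the Frobenius norm, $\preceq$ for the positive semidefinite order, and $L=\log p$. Constants $c,C>0$ depend only on the numbers $\Lambda$ and $d$ below and may change from line to line. "With high probability" means with probability $1-O(e^{-cL^2})$.

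## 2. Methodology and main results

### 2.1. Asymptotic set up and the effective distance

Put $\gamma_g=n_g/p$, $s^2=\sigma_1^2/n_1+\sigma_2^2/n_2$ and $\pi_g=\sigma_g^2/(n_gs^2)$. The standardized parameters are

$$\theta=\frac{\mu_1-\mu_2}{s},\qquad \Theta_g=\frac{B_gB_g^\top}{\sigma_g^2},\qquad \Theta_0=\pi_1\Theta_1+\pi_2\Theta_2 .$$

Thus $(\bar x_1-\bar x_2)/s\sim N_p(\theta,I+\Theta_0)$. We call $\vartheta=(\theta,\Theta_1,\Theta_2)$ a *configuration*. Fix $\Lambda\ge1$ and an integer $d$, let $p\to\infty$, and assume:

**(A1)** $\Lambda^{-1}\le\gamma_g\le\Lambda$ for $g=1,2$.

**(A2)** $d_1+d_2<d$, and $\|\Theta_g\|\le p^\Lambda$ for $g=1,2$.

All limits are uniform over the parameters that satisfy these conditions.

Let $\Xi$ be the positive definite $p\times p$ solution of

$$p\,\Xi^{-1}=\Xi+\sum_{g=1}^2n_g\,\Theta_g(I+\Theta_g+\Xi)^{-1}\Theta_g . \tag{2.1}$$

The *effective Mahalanobis distance* is defined by

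$$\Delta^2(\vartheta)=\theta^\top(I+\Theta_0+\Xi)^{-1}\theta . \tag{2.2}$$

The ridge $\Xi$ is small in directions that the residuals reveal accurately. It equals $\sqrt p$ in directions orthogonal to all loadings.

A test designed for one known direction of $\theta$ is of no interest, so we compare tests on the set of approximate rotations

$$\mathcal U(\vartheta)=\big\{(O\theta,\,O\Theta_1O^\top,\,O\Theta_2O^\top):\ O\in\mathbb R^{p\times p},\ \|O^\top O-I\|\le Lp^{-1/2}\big\}.$$

Here $n_g$ and $\sigma_g$ are held fixed.

**Theorem 1.** *Equation (2.1) has exactly one positive definite solution. Under (A1)–(A2) and for large $p$, we have $c\Delta(\vartheta)\le\Delta(\vartheta')\le C\Delta(\vartheta)$ for all $\vartheta'\in\mathcal U(\vartheta)$.*

*Proof.* See Appendix B. □

### 2.2. A bound for oracle procedures

The next result covers tests that know the noise variances, the factor strengths, and all angles between the loadings and the mean difference.

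**Theorem 2.** *Assume (1.2) and (A1)–(A2). Let $\varphi$ be any test, possibly depending on $\vartheta,\sigma_1,\sigma_2$. Suppose it has level $\alpha$ at every common mean and every pair of covariance matrices arising from $\mathcal U(\vartheta)$. Then*

$$\inf_{\vartheta'\in\mathcal U(\vartheta),\ \mu_2\in\mathbb R^p}\mathrm E\,\varphi\le\alpha+C\Delta(\vartheta)+o(1).$$

*Proof.* See Appendix C. □

### 2.3. Data-driven test procedure

The test builds a list of directions and applies a Student test along each. Let $b=\lceil L^{61}\rceil$. If $\min(n_1,n_2)<b+3$, the test never rejects. Otherwise it has three steps.

**Step 1.** Helmert's transformation gives independent $w_{gi}\sim N_p(0,\Sigma_g)$, $i<n_g$, which are independent of the sample means. Put $y_i=w_{1i}/\sqrt{n_1}-w_{2i}/\sqrt{n_2}$ for $i\le b+1$, and

$$y'=\bar x_1-\bar x_2+y_{b+1},\qquad y''=\bar x_1-\bar x_2-y_{b+1},\qquad W_g=\sum_{i>b+1}w_{gi}w_{gi}^\top .$$

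**Step 2.** A *program* is a string of $b$ bits that encodes instructions with dyadic rational entries. It first specifies $\hat\sigma_g^2$ as a multiple of $\operatorname{tr}W_g$, and hence an estimate $\hat s$ of $s$. It then acts on a *block* $\tilde V$ with $p$ rows. The initial block consists of the column $y'/(\hat s\sqrt{2p})$ and $\lceil L^{21}\rceil-1$ auxiliary independent $N_p(0,I/p)$ columns. There are three kinds of instruction.

- *Mix.* Multiply $\tilde V$ on the right by a given matrix.
- *Sweep.* Record $V=\tilde V(\tilde V^\top\tilde V)^{-1/2}$ and compute
$$A_g=V^\top W_gV,\qquad R_g=\frac{(I-VV^\top)W_gVA_g^{-1/2}}{\hat\sigma_g\sqrt p}.$$
Replace $W_g$ by $W_g-W_gVA_g^{-1}V^\top W_g$, and $\tilde V$ by $(R_1,R_2)$.
- *Run.* Perform $\ell\le p$ sweeps, each followed by a mix, and record only one combination of the swept blocks. The weights are computed from $\ell$ and four given $d\times d$ matrices by formula (E.5).

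The program ends by giving a linear combination $v$ of the initial and recorded columns. If any operation is undefined, $v=0$.

**Step 3.** For each of the $2^b$ programs compute

$$t_v=\frac{v^\top y''}{\{2b^{-1}\sum_{i\le b}(v^\top y_i)^2\}^{1/2}},\qquad 0/0=0 .$$

The test $\varphi_\alpha$ rejects $\mathcal H$ if $\max_v|t_v|$ exceeds the upper $\alpha2^{-b-1}$ quantile of Student's distribution with $b$ degrees of freedom.

**Theorem 3.** *For normal samples with any covariance matrices, and for all $n_1,n_2,p$, the test $\varphi_\alpha$ has level at most $\alpha$.*

*Proof.* See Appendix D. □

### 2.4. Aspects of power

**Theorem 4.** *Assume (1.2) and (A1)–(A2), and fix $\alpha\in(0,1)$. The power of $\varphi_\alpha$ tends to one uniformly over all parameters with $\Delta^2\ge(\log p)^{62}$.*

*Proof.* See Appendix E. □

We have not tried to reduce the exponent 62. Theorems 1–4 give the following conclusion.

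**Corollary 1.** *Consider any sequence of configurations in model (1.2) satisfying (A1)–(A2). If $\Delta\to0$, no level-$\alpha$ test has limiting power above $\alpha$ uniformly on $\mathcal U(\vartheta)$. If $\Delta^2/(\log p)^{62}\to\infty$, then $\varphi_\alpha$ is uniformly consistent on $\mathcal U(\vartheta)$.*

## 3. Examples

By *boundary* we mean the order of $\|\theta\|^2$ at which $\Delta\asymp1$. Corollary 1 identifies it with the detection boundary up to a power of $\log p$. The calculations use the notation of Appendix A.

### 3.1. Pervasive factors

Suppose $\Theta_1+\Theta_2\succeq cpI$ on its range $\mathcal S$. By (A.4), $\Xi=O(1/p)$ on $\mathcal S$. Hence

$$\Delta^2\asymp\theta_{\mathcal S}^\top(I+\Theta_0)^{-1}\theta_{\mathcal S}+\|\theta_{\mathcal S^\perp}\|^2/\sqrt p .$$

When $\sigma_g\asymp1$, the power formula of Hyodo et al. (2023, Theorem 5) requires $\|\theta\|^2$ to be at least of order $p$. That order is the boundary inside $\mathcal S$ when the nonzero eigenvalues of $\Theta_0$ are of order $p$. Orthogonally to $\mathcal S$ the boundary is $\sqrt p$.

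### 3.2. Weak factors

Let $\rho$ be the largest eigenvalue of $\sum_g\gamma_g\Theta_g\otimes\Theta_g$. If $\rho\le1-c$, equation (A.3) gives $|J_*|\le\rho|J_*|+\sqrt{d/p}$. Thus $\Xi\asymp\sqrt p\,I$, and the boundary is $\sqrt p$ in every direction.

Next let $\Theta_g=\lambda_guu^\top$ with $\|u\|=1$ and $\lambda_g,\gamma_g$ fixed, and let $\theta$ be parallel to $u$. The boundary is $1/q$, where

$$\frac q{1-q}=\sum_g\frac{\gamma_g\lambda_g^2q}{1+\lambda_gq}+\frac{1-q}{pq}.$$

It is $p^{1/2}$, $p^{1/3}$ or $1$ according as $\rho<1$, $\rho=1$ or $\rho>1$. The middle case agrees with the order of eigenvector overlaps found by Bao and Wang (2022) at the transition of Baik et al. (2005).

### 3.3. A strong factor in one group and a weak factor in the other

Let $u_1,w$ be orthonormal and $u_2=\eta u_1+\sqrt{1-\eta^2}\,w$ with $0\le\eta\le1/2$. Take $\Theta_1=pu_1u_1^\top$ and $\Theta_2=\lambda u_2u_2^\top$, with $\rho_2=\gamma_2\lambda^2>0$ fixed. Let $\theta$ be parallel to $w$.

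In this plane $J_*$ commutes with $\mathcal F(J_*)=a_1u_1u_1^\top+a_2u_2u_2^\top$, where $a_1\asymp p$ by (A.4) and $a_2=O(1)$. Its eigenvectors are therefore within $O(1/p)$ of $u_1$ and $w$. The boundary is $1/q$, where

$$\frac q{1-q}=\frac{(1-\eta^2)\rho_2q_2}{1+\lambda q_2}+\frac{1-q}{pq}+O(1/p),\qquad q_2=\eta^2+(1-\eta^2)q .$$

This gives

$$\frac1q\asymp\begin{cases}\min(\eta^{-2},\,p^{1/2}),&\rho_2<1,\\ \min(\eta^{-1},\,p^{1/3}),&\rho_2=1.\end{cases}$$

Every boundary $p^a$ with $0\le a\le1/2$ occurs. In particular, take $\rho_2<1$ and $\eta>0$ fixed. The factor of the second group is then below its own spectral threshold, and the shift is orthogonal to the factor of the first group. Yet the boundary falls from $\sqrt p$ to $1$. If instead both groups have covariance $I+\Theta_1+\Theta_2$, the same shift has boundary $\sqrt p$ for small $\lambda$. The gain is thus due to heteroscedasticity.

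## 4. Concluding remarks

In model (1.2), under (A1)–(A2), the undetectable mean differences form an ellipsoid, up to a power of $\log p$ in its scale. Equation (2.1) gives this ellipsoid for every pair of loading matrices.

We do not know the smallest possible logarithmic gap, nor whether the boundary can be attained in polynomial time. The proofs use normality and spherical noise in an essential way. General diagonal noise, a growing number of factors and $p/n_g\to\infty$ are not covered.

## Appendix: Proof of main results

### A. Technical lemmas

Choose a $p\times d$ matrix $G$ with orthonormal columns whose span contains $\theta$ and both loading spaces. Write $\theta=Gh$ and $\Theta_g=GK_gG^\top$ for $g=0,1,2$. Put $K_+=K_1+K_2$.

For $A,X\succeq0$ define

$$\phi(X)=X(I+X)^{-1},\quad \psi_A(X)=A^{1/2}\phi(A^{1/2}XA^{1/2})A^{1/2},\quad S_A(X)=(I+AX)^{-1/2}A .$$

The map $\psi_A$ is increasing and concave for $\preceq$. It satisfies $\psi_A(X)\preceq A$ and $\psi_A(X)\preceq AXA$. The matrix $S_A(X)$ is symmetric, is smooth in $(A,X)$, and lies between $A-\psi_A(X)$ and $A$. Direct calculation gives, for symmetric $T$,

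$$\begin{gathered}\psi_A(X+Y)=\psi_A(X)+\psi_{A-\psi_A(X)}(Y),\qquad \psi_A(X)=S_A(X)XS_A(X),\\ \psi_{TAT}(X)=T\psi_A(TXT)T.\end{gathered} \tag{A.1}$$

Put $\mathcal M(Q)=\sum_g\gamma_g\psi_{K_g}(Q)$ and $\mathcal F=\mathcal M\circ\phi$. For $J\succeq0$ let $\Pi_J=(I+J)^{-1}$ and $K_{gJ}=K_g-\psi_{K_g}(\phi(J))$. By (A.1),

$$\mathcal F_J(Y):=\mathcal F(J+Y)-\mathcal F(J)=\sum_g\gamma_g\psi_{K_{gJ}}(\psi_{\Pi_J}(Y))=\sum_g\mathsf B_gY\mathsf B_g^\top, \tag{A.2}$$

where $\mathsf B_g=\mathsf B_g(J,Y)=\sqrt{\gamma_g}\,S_{K_{gJ}}(\psi_{\Pi_J}(Y))\,S_{\Pi_J}(Y)$.

The derivative of $\mathcal F$ at $J$ is

$$\mathcal T_J(Y)=\sum_g\gamma_gK_{gJ}\Pi_JY\Pi_JK_{gJ}.$$

It preserves $\preceq$. On symmetric matrices it is self-adjoint and positive semidefinite for the inner product $\langle Y,Y'\rangle_J=\operatorname{tr}(\Pi_JY\Pi_JY')$. Denote the corresponding norm by $|\cdot|_J$ and the operator norm of $\mathcal T_J$ by $\rho(J)$. Since $\Pi_J$ and $K_{gJ}$ decrease with $J$, so does $\rho(J)$.

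By *$J$-coordinates* we mean replacing $G$ by $G\Pi_J^{-1/2}$. This turns $\Pi_J$ into $I$ and leaves the form of (A.2) unchanged. In these coordinates $\gamma_g\|K_{gJ}\|^2\le\rho(J)$.

Appendix B shows, from these facts alone, that

$$J_*=\mathcal F(J_*)+J_*^{-1}/p \tag{A.3}$$

has a unique positive definite solution, and that $\Xi=GJ_*^{-1}G^\top+\sqrt p\,(I-GG^\top)$. Put $Q_*=\phi(J_*)$. Since $K_g=\psi_{K_g}(\phi(J))+K_{gJ}$,

$$K_+\preceq C\{\mathcal F(J)+\sqrt{\rho(J)}\,(I+J)\}. \tag{A.4}$$

Also,

$$\Delta^2=h^\top(K_0+Q_*^{-1})^{-1}h=\min_\zeta\big\{\|\zeta\|^2+(h-K_0^{1/2}\zeta)^\top Q_*(h-K_0^{1/2}\zeta)\big\}. \tag{A.5}$$

In the following lemmas $h$ is an arbitrary vector in $\mathbb R^d$.

**Lemma A1.** *If $(1-\eta)A\preceq A'\preceq(1+\eta)A$ and $2\eta\le\delta<1$, then*

$$\psi_{A'}((1-\delta)X)\succeq(1-\delta)\psi_A(X)-2\eta^2\delta^{-1}A.$$

*Proof.* We have $v^\top\psi_A(X)v=\max_w\{2v^\top AXw-w^\top(X+XAX)w\}$. Take the maximizer $w$, and put $u=Xw$ and $t=1-\delta$. Using the same $w$ for $(A',tX)$ gives

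$$v^\top\psi_{A'}(tX)v\ge t\big\{v^\top\psi_A(X)v-2\eta\|A^{1/2}v\|\,\|A^{1/2}u\|+(\delta-\eta)\|A^{1/2}u\|^2\big\}.$$

Minimize over $\|A^{1/2}u\|$. □

**Lemma A2.** *(i) For $S\succ0$, the equation $J=\mathcal F(J)+S$ has a unique solution $J(S)\succeq0$. Every $X\succeq0$ with $X\succeq\mathcal F(X)+S$ satisfies $X\succeq J(S)$ and $\rho(X)<1$.*

*(ii) If $X\succeq0$ and $X\succ\mathcal F(X)+hh^\top/p$, then $h^\top Q_*h\le h^\top\phi(X)h+d$.*

*Proof.* (i) Iteration from $0$ increases to a solution $J$ lying below every such $X$. Let $J'$ be another solution, and let $\lambda\ge1$ be minimal with $J'\preceq\lambda J$. Concavity gives $J'\preceq\lambda J-(\lambda-1)S$, so $\lambda=1$. Concavity also gives $\mathcal T_X(X)\preceq\mathcal F(X)\prec X$, whence $\rho(X)<1$.

(ii) By the implicit function theorem,

$$\operatorname{tr}\{dS\,d\phi(J(S))\}=\langle dS,(1-\mathcal T_J)^{-1}dS\rangle_J\ge0 .$$

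Integrating along a segment yields $\operatorname{tr}[(S-S')\{\phi(J(S))-\phi(J(S'))\}]\ge0$. Take $S=hh^\top/p+tI$ with $t>0$ small and $S'=J_*^{-1}/p$. Then

$$\operatorname{tr}(SQ_*)\le\operatorname{tr}\{S\phi(X)\}+\operatorname{tr}(S'Q_*)\le\operatorname{tr}\{S\phi(X)\}+d/p .$$

Let $t\to0$. □

**Lemma A3.** *Let $0<\kappa\le1$ and $\rho(J)\le1+\kappa$. If $0\preceq Y\preceq\mathcal F_J(Y)+\kappa^2\Pi_J^{-1}$, then $|Y|_J\le C\kappa$.*

*Proof.* Use $J$-coordinates and put $y=|Y|$. We have $\mathcal F_J(Y)\preceq\mathcal T_J(\phi(Y))$. Concavity of $u\mapsto\phi(\sqrt u)^2$ gives $|\phi(Y)|\le y/(1+y/\sqrt d)$. Hence $y\le(1+\kappa)y/(1+y/\sqrt d)+\sqrt d\,\kappa^2$, which implies the claim. □

**Lemma A4.** *Let $\kappa=p^{-1/3}$, $\beta\ge1$ and $h^\top Q_*h\le1$. Suppose $Q,J\succeq0$ satisfy*

$$Q\preceq(1+\beta\kappa)\phi(J)+\beta\kappa^2I,\qquad J\preceq(1+\beta\kappa)\mathcal M(Q)+\beta\kappa^2(I+K_+)+\beta hh^\top/p .$$

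*Then $Q\preceq C_\beta Q_*$ for large $p$.*

*Proof.* Constants here may depend on $\beta$. Let $\lambda$ be minimal with $Q\preceq\lambda Q_*$, and suppose $\lambda\ge\max(2\beta,4)$. Then $\mathcal M(Q)\preceq\lambda(J_*-\kappa^3J_*^{-1})$. Also $hh^\top\preceq I+J_*^{-1}$, and $K_+\preceq C(I+J_*)$ by (A.4) and Lemma A2.

So $J$ is bounded above by a function of $J_*$. At an eigenvalue $x$ of $J_*$, where necessarily $x^2\ge\kappa^3$, this function is at most

$$\lambda x\Big(1+C\kappa-\frac{\kappa^3}{2x^2}\Big)+C\kappa^2\le\lambda xu,\qquad u=1+C'\kappa-\frac{\kappa^3}{4x^2}\ge\frac34 .$$

The resulting bound on $Q$, divided by $\lambda\phi(x)$, is

$$(1+\beta\kappa)\frac{u(1+x)}{1+\lambda xu}+\frac{\beta\kappa^2(1+x)}{\lambda x}\le1+C\kappa-\frac{\kappa^3}{8x^2}-c\min(\lambda x,1).$$

Since $\kappa^3/x^2+\lambda x\ge\lambda^{2/3}\kappa$, the right side is below one for all $x$ once $\lambda$ exceeds a constant and $p$ is large. That would contradict minimality. □

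**Lemma A5.** *Let $0<\kappa\le1/2$ and $X,\Gamma\succeq0$. Suppose that*

$$\rho(X)\le1+\kappa,\qquad \mathcal F(X)+hh^\top/p\preceq X+\kappa^2(I+X),\qquad \phi(X)\preceq\Gamma+\kappa^2\Pi_X .$$

*Then $h^\top Q_*h\le C(h^\top\Gamma h+1+p\kappa^3)$.*

*Proof.* Iteration from $0$ gives $Y\succeq0$ with $Y=\mathcal F_X(Y)+2\kappa^2(I+X)$. By Lemma A3, $|Y|_X\le C\kappa$. The matrix $X'=X+Y$ satisfies $X'\succ\mathcal F(X')+hh^\top/p$. Put $m=h^\top\phi(X')h$ and $m_0=h^\top\phi(X)h$. Lemma A2 gives $h^\top Q_*h\le m+d$.

Write $\mathcal T=\mathcal T_{X'}$ and $\langle\cdot,\cdot\rangle=\langle\cdot,\cdot\rangle_{X'}$. We have $m-m_0=\langle hh^\top,Y'\rangle$ with $Y'=Y+Y\Pi_XY$. A Taylor expansion in $X$-coordinates gives $(1-\mathcal T)Y'=O(\kappa^2)$, so $\langle Y',(1-\mathcal T)Y'\rangle\le C\kappa^3$.

On the other hand, $(1-\mathcal T)X'\succeq hh^\top/p$. Hence

$$\langle hh^\top,(1-\mathcal T)^{-1}hh^\top\rangle\le p\langle hh^\top,X'\rangle\le pm .$$

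The Cauchy–Schwarz inequality yields $m-m_0\le C\sqrt{p\kappa^3m}$, so $m\le2m_0+Cp\kappa^3$.

Finally, put $x=h^\top\Pi_Xh$. Evaluating the second hypothesis at the vector $\Pi_Xh$ gives $x^2/p\le m_0+\kappa^2x$. By the third hypothesis,

$$m_0\le h^\top\Gamma h+\kappa^2x\le h^\top\Gamma h+\sqrt{p\kappa^4m_0}+p\kappa^4 .$$

The claim follows. □

### B. Proof of Theorem 1

With $J=\Xi^{-1}$, equation (2.1) is (A.3) in dimension $p$, with $\Theta_g$ in place of $K_g$. We treat (A.3) in any dimension. Let $\chi(x)=(x+\sqrt{x^2+4/p})/2$. The continuous map $\chi\circ\mathcal F$ sends a large set $\{0\preceq J\preceq RI\}$ into itself. Brouwer's theorem gives a solution.

Let $J,J'$ be two solutions, and let $\lambda\ge1$ be minimal with both $J\preceq\lambda J'$ and $J'\preceq\lambda J$. By symmetry we may assume $Jv=\lambda J'v$ for some $v\ne0$. Both terms on the right of

$$\lambda J'-J=\{\lambda\mathcal F(J')-\mathcal F(J)\}+\{\lambda J'^{-1}-J^{-1}\}/p$$

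are positive semidefinite. Hence $J^{-1}v=\lambda J'^{-1}v$. Then $\|v\|^2=(Jv)^\top J^{-1}v=\lambda^2\|v\|^2$, so $\lambda=1$. The formula for $\Xi$ in Appendix A follows by substitution.

A configuration in $\mathcal U(\vartheta)$ has parameters $(Th,TK_gT)$, with $T$ symmetric and $\|T-I\|\le\kappa=p^{-1/3}$. Mark its associated objects by primes. Take any $x\in\mathbb R^d$ with $x^\top Q_*x\le1$, and solve

$$J'=\mathcal F'(J')+Txx^\top T/p+\kappa^2T^2 .$$

By (A.1), the matrices $J=T^{-1}J'T^{-1}$ and $Q=T\phi(J')T$ satisfy $Q=\psi_{T^2}(J)$ and $J=\mathcal M(Q)+xx^\top/p+\kappa^2I$. Lemma A1 gives $Q/2\preceq\phi(J/2)+C\kappa^2I$, and concavity gives $\mathcal M(Q)/2\preceq\mathcal M(Q/2)$.

Lemma A4 therefore applies to $(Q/2,J/2)$ and gives $x^\top Qx\le C$. By Lemma A2(ii), $x^\top TQ_*'Tx\le C$. Thus $TQ_*'T\preceq CQ_*$, and (A.5) yields $\Delta(\vartheta')\le C\Delta(\vartheta)$. The same argument with $T^{-1}$ gives the reverse inequality. □

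### C. Proof of Theorem 2

We use three standard facts.

1. *Van Trees inequality* (Gill and Levit, 1995). If $u\sim N_d(0,I)$ and the data have score $\mathsf s$ with respect to $u$, then the posterior mean satisfies $\mathrm E\,\hat u\hat u^\top\preceq\phi(\mathrm E\,\mathsf s\mathsf s^\top)$.
2. *Filtering identity* (Liptser and Shiryaev, 2001, Chapter 8). If the process $t\chi$ plus a standard Brownian motion is observed up to time $\tau$, along with fixed additional data, then $\frac d{d\tau}\mathrm E\|\hat\xi\|^2=\mathrm E|\operatorname{cov}(\xi,\chi\mid\text{data})|^2$. Here $\hat\xi$ is the posterior mean of $\xi$, and $\xi,\chi$ have finite fourth moments.
3. *Divergence identity* (Guo et al., 2005). Let $y_t=\sqrt t\,\chi+N(0,I)$. Conditionally on other data, the mean Kullback–Leibler divergence of $y_1$ from $N(0,I)$ is $\frac12\int_0^1\mathrm E\|\mathrm E(\chi\mid\text{data},y_t)\|^2dt$. The integrand is nondecreasing.

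**Lemma C1.** *Let $u\sim N_d(0,I)$, $\xi\sim N_k(0,I)$ and $(M,\mathcal O)$ be independent, where $M$ is a $k\times d$ matrix with all moments finite. Put $y=Mu+\xi$ and $\hat u=\mathrm E(u\mid y,\mathcal O)$. Let $\hat M$ and $\operatorname{cov}$ refer to conditioning on $(y,\mathcal O,u)$, and define $D$ by $a^\top Da=\sum_i|\operatorname{cov}(Ma,M_{\cdot i})|^2$. Then*

$$\mathrm E\,\hat u\hat u^\top\preceq\phi\{\mathrm E(\hat M^\top\hat M+\|u\|^2D)\}.$$

*Proof.* The score is $\mathsf s=\mathrm E(M^\top\xi\mid y,\mathcal O,u)$. Fix $a$, and put $v=Ma$ and $w=Mu$. Hats on $v,w$ denote conditional means given $(y,\mathcal O,u)$. The gradient in $y$ of the conditional mean of $f(M)$ is $\operatorname{cov}(f,w)$. Two Gaussian integrations by parts in $\xi$ give

$$\begin{aligned}\mathrm E(a^\top\mathsf s)^2&=\mathrm E\{(v^\top\xi)(a^\top\mathsf s)\}=\mathrm E\|\hat v\|^2+\mathrm E\{\hat v^\top(w-\hat w)\,v^\top\xi\}\\&=\mathrm E\|\hat v\|^2+\mathrm E\operatorname{tr}\{\operatorname{cov}(v,w)^2\}-\mathrm E\,\hat v^\top\operatorname{cov}(w,w)\hat v .\end{aligned}$$

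Drop the last term, use $|\operatorname{cov}(v,w)|^2\le\|u\|^2a^\top Da$, and apply fact 1. □

In the rest of this appendix $G$ is random, with independent $N(0,1/p)$ entries. Let $F_g=K_g^{1/2}$, and let $Z_g$ be a standard normal $n_g\times d$ matrix. Consider

$$X_g=Z_gF_gG^\top+\text{noise},\qquad y=Gh+\text{noise},$$

with standard normal noise. Let $\mathcal G_\tau$ be generated by $X_1,X_2,y$ and the following side information:

- the first $\lfloor\tau\rfloor$ rows of $G$, $Z_1$ and $Z_2$;
- the paths up to time $\tau$ of $tGF_g$ and $tp^{-1/2}Z_gF_g$, $g=1,2$, each observed in independent standard Brownian noise.

With hats denoting means given $\mathcal G_\tau$, put

$$Q(\tau)=\mathrm E\,\hat G^\top\hat G,\qquad J(\tau)=p^{-1}\sum_gF_g\,\mathrm E(\hat Z_g^\top\hat Z_g)F_g .$$

Both functions are nondecreasing. A dot denotes their derivative at noninteger $\tau$.

**Lemma C2.** *If $h^\top Q_*h\le1$, then $Q(p^{1/3})\preceq CQ_*$ for large $p$.*

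*Proof.* Let $\tau\ge p^{1/3}+1$ and $k=\lfloor\tau\rfloor$. Apply Lemma C1 with $u$ the $k$th row of $Z_g$. The observations involving $u$ correspond to the matrix $M$ that stacks $GF_g$ and $\sqrt{\tau/p}\,F_g$. Let $\mathcal O$ consist of all other information in $\mathcal G_\tau$, except the revealed value of $u$. Then $(y,\mathcal O)$ in that lemma contains $\mathcal G_{\tau-1}$, and adding $u$ gives $\mathcal G_\tau$.

We have $\mathrm E\,\hat M^\top\hat M=F_g(Q+\tau I/p)F_g$. Fact 2 gives $\mathrm ED\preceq F_g\dot QF_g$.

By exchangeability, $\|u\|^2$ in $\mathrm E\|u\|^2D$ may be replaced by its average over the $k$ revealed rows. This average exceeds $2d$ with probability at most $e^{-ck}$. By Hölder's inequality and (A2), that event contributes at most $K_g/p$. Hence $\mathrm E\|u\|^2D\preceq F_g(2d\dot Q+I/p)F_g$.

The rows not revealed at time $\tau-1$ are exchangeable, and the revealed rows contribute at most $\tau K_g/p$ to $J$. Therefore

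$$J(\tau-1)\preceq\frac\tau pK_++\mathcal M\Big(Q+2d\dot Q+\frac{2\tau}pI\Big). \tag{C.1}$$

If $k>n_g$, the first term alone bounds the contribution of group $g$.

Now let $u$ be $\sqrt p$ times the $k$th row of $G$. Then $\sqrt p\,M$ stacks $Z_1F_1$, $Z_2F_2$, $h^\top$, $\sqrt\tau F_1$ and $\sqrt\tau F_2$. The same argument gives

$$Q(\tau-1)\preceq\frac\tau pI+\phi\Big(J+2d\dot J+\frac{2\tau K_++hh^\top}p\Big). \tag{C.2}$$

This bound is trivial if $k>p$.

Put $\kappa=p^{-1/3}$. Average (C.1) and (C.2) over $\tau$, taking $\tau-\kappa^{-1}-1$ exponential with rate $\kappa$. Let $\bar Q,\bar J$ be the averages of $Q,J$. By monotonicity, the average of $\dot Q$ is at most $\kappa\bar Q$, and the average of $Q(\tau-1)$ is at least $e^{-\kappa}\bar Q$. The same holds for $J$. Jensen's inequality now shows that

$$(1+2d\kappa)\bar Q+6\kappa^2I\qquad\text{and}\qquad(1+2d\kappa)\bar J+6\kappa^2K_++hh^\top/p$$

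satisfy the hypotheses of Lemma A4. Since $Q(p^{1/3})\preceq\bar Q$, the lemma follows. □

To prove the theorem we may assume $\Delta^2\le1/2$. Use the above law of $G$ as a prior under both hypotheses. With probability tending to one, $\|G^\top G-I\|\le Lp^{-1/2}$, and the resulting configuration then lies in $\mathcal U(\vartheta)$.

Give $\mu_2$ the prior $N_p(0,RI)$ and let $R\to\infty$. Then $\bar x_2$ becomes independent of the other data in total variation. It therefore suffices to consider the residuals, which are contained in $X_1,X_2$, together with

$$(\bar x_1-\bar x_2)/s=G(h+K_0^{1/2}\zeta)+\epsilon .$$

Here $\zeta$ and $\epsilon$ are standard normal.

By (A.5), write $h=h_0+K_0^{1/2}\zeta_0$ with $\|\zeta_0\|^2+h_0^\top Q_*h_0=\Delta^2$. Replacing $h$ by $h_0$ amounts to shifting $\zeta$, and changes the law by at most $\Delta/2$ in total variation. The standardized difference can then be written as the sum of

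$$y^{(1)}=Gh_0+N_p(0,I/2),\qquad y^{(2)}=G\sum_g\sqrt{\pi_g}F_g\zeta_g+N_p(0,I/2),$$

with $\zeta_1,\zeta_2$ standard normal.

Outside an event of probability $o(1)$, we can simulate $y^{(2)}$ from the observed paths of $tGF_g$ at time $p^{1/3}$. To do so, draw $\zeta_1,\zeta_2$, form the corresponding linear combination, and add independent noise.

Condition on $X_1,X_2$ and the side information at that time. By fact 3 and Lemma C2, applied with $\sqrt2h_0$, the divergence of $y^{(1)}$ from $N_p(0,I/2)$ is at most $Ch_0^\top Q_*h_0\le C\Delta^2$. Pinsker's inequality bounds the total variation distance between the null and alternative mixtures by $C\Delta+o(1)$. □

### D. Proof of Theorem 3

Let $\Omega=\Sigma_1/n_1+\Sigma_2/n_2$. The vectors $y',y''$ are independent $N_p(\mu_1-\mu_2,2\Omega)$. The vectors $y_1,\dots,y_b$ are independent $N_p(0,\Omega)$. All of these are independent of each other and of $W_1,W_2$.

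Each $v$ depends only on $y',W_1,W_2$ and the auxiliary columns. Given these, under $\mathcal H$, the statistic $t_v$ is either zero or has Student's distribution with $b$ degrees of freedom. Apply the union bound. □

### E. Proof of Theorem 4

A Student variable with $b$ degrees of freedom exceeds $x$ in absolute value with probability at most $(1+x^2/b)^{-b/2}$. So the critical value is at most $4\sqrt b$ for large $p$. By the independence noted in Appendix D, it suffices to find, with probability tending to one, a program whose output satisfies

$$\frac{(v^\top\theta)^2}{v^\top(I+\Theta_0)v}\ge100b . \tag{E.1}$$

This program may depend on the true parameters and on $y',W_1,W_2$ and the auxiliary columns. If $\|\theta\|>p^{\Lambda+1}$, a multiple of $y'$ satisfies (E.1). We therefore assume $\|\theta\|\le p^{\Lambda+1}$.

We construct the program sequentially. Its numerical entries are rounded to precision $p^{-A}$ for a large constant $A$, so each uses $O(L)$ bits. In particular $\hat\sigma_g/\sigma_g=1+O(p^{-2})$. This error is absorbed in $\omega$ below, and we take $\hat\sigma_g=\sigma_g=1$.

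#### E.1. The law of a sweep

Let $P$ project onto the complement of all columns swept so far, and define the *state* $J$ by $G^\top PG=\Pi_J$. Write the current block, with $r$ columns, as

$$\tilde V=PGa+U,\qquad G^\top U=0 .$$

Its *information matrix* is $j=a(U^\top U)^{-1}a^\top$. By Woodbury's identity, a sweep changes the state to $J^+=J+j$. Moreover,

$$H:=G^\top V=\Pi_Ja(U^\top U+a^\top\Pi_Ja)^{-1/2},\qquad HH^\top=\psi_{\Pi_J}(j).$$

We use the Wishart partition theorem (Muirhead, 1982, Theorem 3.2.10), whose proof by regression also covers singular matrices. Let $W$ be Wishart with $\nu$ degrees of freedom and covariance $\Sigma$, and partition it along $V$ and its complement. Then $W_{VV}$ is Wishart with parameters $(\nu,\Sigma_{VV})$, and

$$W_{\perp V}=\Sigma_{\perp V}\Sigma_{VV}^{-1}W_{VV}+\Sigma_{\perp\cdot V}^{1/2}\,\zeta\,W_{VV}^{1/2},$$

with $\zeta$ standard normal and independent of $W_{VV}$. The Schur complement is Wishart with parameters $(\nu-r,\Sigma_{\perp\cdot V})$ and is independent of both blocks.

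By induction, given the past, the current $W_1,W_2$ are independent Wishart matrices with covariances $P+PGK_{gJ}G^\top P$. This remains true when the instructions depend on the past and on the fixed true parameters. Let $P^+$ be the projection after the sweep. Then $R_g=P^+Ga_g+U_g$, where

$$a_g=K_{gJ}H(I+H^\top K_{gJ}H)^{-1}(A_g/p)^{1/2}+p^{-1/2}(\Pi_{J^+}^{-1}+K_{gJ^+})^{1/2}\zeta_g . \tag{E.2}$$

Here $\zeta_g$ is a standard normal $d\times r$ matrix. The matrix $\sqrt p\,U_g$ is standard normal on the part of the range of $P^+$ orthogonal to $G$. Given the past, all $A_g,\zeta_g,U_g$ are independent.

We shall have $r\ge L^2$ and sweep fewer than $\sqrt p$ columns in total. Put $\omega=C\sqrt{r/p}$. With high probability, the following hold at every sweep:

- $(U_1,U_2)^\top(U_1,U_2)$ is within $\omega$ of $I$ in spectral norm;
- $A_g/n_g$ lies between $(1\pm\omega)(I+H^\top K_{gJ}H)$;
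- $|\zeta_g|\le C\sqrt r$.

In particular, if $m_g$ denotes the first term of (E.2), then $\sum_gm_gm_g^\top$ lies between $(1\pm\omega)\mathcal F_J(j)$.

A mix can turn a block into one with any number of columns between $d$ and its current number, with $U^\top U=I$ and $a=(j^{1/2},0)$. We call this a *compression*. It leaves $j$ unchanged. Throughout we shall have $I/p\preceq j\preceq p^CI$, so rounding a compression changes $j$ only by a factor $1+O(p^{-2})$. We absorb such factors in the factors $1-\delta$ below.

#### E.2. Two auxiliary facts

For matrices $x,y$ and $0<\delta<1$,

$$(x+y)(x+y)^\top\succeq(1-\delta)xx^\top-\delta^{-1}yy^\top . \tag{E.3}$$

Let $\xi_1,\dots,\xi_m$ be independent identically distributed centred Gaussian matrices of bounded size, with $m\ge L^3$ and $\Sigma=\mathrm E\,\xi_1\xi_1^\top$. Standard Wishart bounds for their vectorizations give, with high probability,

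$$\xi_1\xi_1^\top\preceq L^2\Sigma,\qquad \sum_{i\ge2}\xi_i\xi_i^\top\succeq\frac m2\Sigma . \tag{E.4}$$

Thus the noise in many spare columns outweighs the loss in (E.3) caused by the noise in the columns that carry the signal.

The next lemma shows that the state cannot stay almost constant while $\rho$ is noticeably above one.

**Lemma E1.** *There is $c_0>0$ with the following property. Let $J_k,j_k\succeq0$, $0\le k<T$, satisfy $j_0\succeq\Pi_{J_0}^{-1}/p$ and $j_{k+1}\succeq t_k\mathcal F_{J_k}(j_k)$, with $\prod_kt_k\ge1/2$. Suppose that $\Pi,K_1,K_2$, evaluated at any $J_k$ or $J_k+j_k$, lie within factors $e^{\pm c_0/T}$ of their values at $J_0$. Then $\rho(J_0)^{T-1}\le Cp$.*

*Proof.* Use $J_0$-coordinates and put $\rho=\rho(J_0)$. By (A.2), $\mathcal F_{J_k}(j_k)=\mathcal T_k(j_k)$, where $\mathcal T_k$ is the order-preserving linear map with coefficients $\mathsf B_g(J_k,j_k)$. The bounds on $S_A$ give $\|\mathcal T_k-\mathcal T_{J_0}\|\le Cc_0\rho/T$.

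For small $c_0$, the product of the first $T-1$ maps therefore has norm at least $\rho^{T-1}/2$. An order-preserving map has norm at most $C$ times the norm of its value at $I$. Hence $|j_{T-1}|\ge c\rho^{T-1}/p$. But $|j_{T-1}|\le C$, by the hypothesis on $\Pi$ at $J_{T-1}+j_{T-1}$. □

Set

$$r_1=\lceil L^{21}\rceil,\quad \delta_1=L^{-18},\quad m=\lceil L^7\rceil,\quad r_2=md,\quad \delta_2=L^{-4},\quad L_1=\lceil4L\rceil .$$

Let $\ell_1=r_2$. Let $\ell_2$ be the largest number of the form $2^i\ell_1$ with $r_2^2\ell_2^3\le p$. Say that *condition $(\ell)$* holds if

$$\rho(J)\le1+1/\ell\qquad\text{and}\qquad|j|_J\le\ell^{-2}.$$

The program first reaches condition $(\ell_1)$ and then doubles $\ell$ up to $\ell_2$.

#### E.3. The first stage

The initial state is $0$. With high probability the initial information matrix satisfies

$$j^0\succeq\frac{h'h'^\top}{5p}+\frac Ip,\qquad h'=h+\sqrt2\,(I+K_0)^{1/2}\zeta',$$

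where $\zeta'$ is standard normal and $\|\zeta'\|\le L$.

Each *round* of this stage is a sweep followed by a compression to $r_1$ columns. In (E.2), rotate the columns so that $m_g$ is supported on the first $d$ of them. Then (E.3) and (E.4) give, with high probability,

$$J^{i+1}=J^i+j^i,\qquad j^{i+1}\succeq(1-\delta_1)\mathcal F_{J^i}(j^i)+\Pi_{J^{i+1}}^{-1}/p .$$

Also $j^{i+1}\preceq CK_++C(r_1/p)(I+J^{i+1})$. So $\|J^i\|\le p^C$ for $i\le L^{18}$.

The nondecreasing quantity

$$\log\det(I+J)+\sum_g\log\det\{I+K_g\phi(J)\}$$

therefore stays below $CL$. Put $T=L_1\ell_1$. Among $CTL$ consecutive stretches of $T$ rounds, there is one in which this quantity increases by at most $c/T$.

Lemma E1 applies to that stretch and gives $\rho\le1+1/\ell_1$. In the same stretch $\sum_i\operatorname{tr}(\Pi_{J^i}j^i)\le1/T$, so one of its rounds satisfies condition $(\ell_1)$.

Stop at the first round at which condition $(\ell_1)$ holds, and compress to $r_2$ columns. This takes $O(L^{17})$ rounds. Call the resulting state $J^\circ$.

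#### E.4. Runs

In this and the next subsection we use $J^\circ$-coordinates. All states $J$ that occur will satisfy $J\succeq J^\circ$ and $I/2\preceq\Pi_J\preceq I$, and the $K_{gJ}$ are bounded. The functions in (A.2) then have bounded derivatives. A change of size $\eta$ in $J$ changes $\Pi_J$ and $K_{gJ}$ by factors $1+O(\eta)$.

A run of length $\ell$ takes as input $\Pi_J,K_{1J},K_{2J}$ and $j$. From these it computes the noiseless path

$$\bar J_0=J,\qquad \bar j_0=j,\qquad \bar J_{k+1}=\bar J_k+\bar j_k,\qquad \bar j_{k+1}=\mathcal F_{\bar J_k}(\bar j_k).$$

Its *gain* is $X=\sum_{k<\ell}\bar j_k$. Note that $X+\bar j_\ell=j+\mathcal F_J(X)$.

Put $\bar a_k=\bar j_k^{1/2}$, $\bar{\mathsf B}_{gk}=\mathsf B_g(\bar J_k,\bar j_k)$ and $\bar S_k=S_{\Pi_{\bar J_k}}(\bar j_k)$. By (A.1), (A.2) and polar decomposition, there are $d\times d$ matrices $\mathsf C_{gk}$, $g=0,1,2$, with

$$\begin{aligned}\bar{\mathsf B}_{gk}\bar a_k&=\bar a_{k+1}\mathsf C_{gk}^\top\quad(g=1,2),&\quad \mathsf C_{1k}^\top\mathsf C_{1k}+\mathsf C_{2k}^\top\mathsf C_{2k}&=I,\\ \bar S_k\bar a_k&=\psi_{\Pi_J}(X)^{1/2}\mathsf C_{0k}^\top,&\quad \textstyle\sum_{k<\ell}\mathsf C_{0k}^\top\mathsf C_{0k}&=I.\end{aligned} \tag{E.5}$$

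Sweep $k$ is followed by the mix that produces $\sum_gR_g(I_m\otimes\mathsf C_{gk})$. The run records $\hat V=\sum_{k<\ell}V_k(I_m\otimes\mathsf C_{0k})$, which has orthonormal columns. Thus the $r_2$ columns form $m$ *channels* with identical weights, and initially only the first channel carries signal.

**Lemma E2.** *Let $\ell_1\le\ell\le\ell_2$ and $\eta=L\sqrt{\ell/p}$. Suppose the block is compressed, $\rho(J)\le1+1/\ell$ and $|X|\le C_0/\ell$. Then $|\bar j_\ell|\le C\operatorname{tr}X/\ell$. With high probability, the state $J'$ and information matrix $j'$ after the run satisfy*

*(a) $|J'-J-X|\le C\eta$ and $|j'-\bar j_\ell|\le C\eta/\ell$;*

*(b) $j'\succeq(1-\delta_2)\bar j_\ell+\Pi_{J'}^{-1}/p$;*

*(c) $G^\top\hat V\hat V^\top G\succeq\frac14\psi_{\Pi_J}(X)-CL^2I/p$.*

*Here $C$ may depend on $C_0$.*

*Proof.* The maps $Y\mapsto\sum_g\bar{\mathsf B}_{gk}Y\bar{\mathsf B}_{gk}^\top$ equal $\mathcal T_J+O(1/\ell)$. So products of at most $\ell$ of them are bounded. This gives $|\bar j_\ell|\le C|\bar j_k|$ for every $k\le\ell$, and hence the first claim.

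Likewise, $Y\mapsto j+\mathcal F_J(Y)$ is $(1+C/\ell)$-Lipschitz in $|\cdot|_J$ for $|Y|\le2C_0/\ell$. Rounding the input therefore changes the noiseless path by $O(p^{-2})$. This is absorbed in the estimates below.

Define

$$\mathcal L_ka=\sum_g\bar{\mathsf B}_{gk}\,a\,(I_m\otimes\mathsf C_{gk}).$$

By (E.5), $(\mathcal L_ka)(\mathcal L_ka)^\top\preceq\sum_g\bar{\mathsf B}_{gk}aa^\top\bar{\mathsf B}_{gk}^\top$. So products of the $\mathcal L_k$ are bounded too. Also $\mathcal L_k(\bar a_k,0)=(\bar a_{k+1},0)$.

Let $a_k,J_k,H_k$ be the actual quantities at sweep $k$. While $a_k$ is bounded, the formulas of E.1 give

$$H_k=S_{\Pi_{J_k}}(a_ka_k^\top)a_k+O(\omega|a_k|),\qquad m_g=\mathsf B_g(J_k,a_ka_k^\top)a_k+O(\omega|a_k|).$$

Hence $a_{k+1}=\mathcal L_ka_k+\xi_k+e_k$, where

$$\xi_k=p^{-1/2}\sum_g(\Pi_{\bar J_{k+1}}^{-1}+K_{g\bar J_{k+1}})^{1/2}\zeta_{gk}(I_m\otimes\mathsf C_{gk}),$$

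$$|e_k|\le C\Big(\omega+\max_{i\le k+1}|J_i-\bar J_i|\Big)\big(|a_k|+\sqrt{r_2/p}\big).$$

The $\xi_k$ are independent Gaussian matrices with independent identically distributed channels. Their covariance operators lie between $I/p$ and $CI/p$.

Write $a_k=(\bar a_k,0)+D_k+E_k$. Here $D_k$ and $E_k$ are the responses of the linear recursion to the inputs $\xi$ and $e$. With high probability $|D_k|\le C\sqrt{r_2\ell/p}$, and the first channel of $D_k$ has norm at most $C\eta$.

Put $u_k=\max_{i\le k}|E_i|$ and $\beta_k=|\bar a_k|+\sqrt{r_2\ell/p}$. The restrictions on $\ell$ imply

$$\sum_{k<\ell}\beta_k\le C,\qquad \sum_{k<\ell}\beta_k^2\le C/\ell,\qquad \omega+r_2\ell^2/p\le C\eta .$$

As long as $u_k\le\sqrt{r_2\ell/p}$, expanding $a_ia_i^\top$ and summing over $i\le k$ gives

$$|J_{k+1}-\bar J_{k+1}|\le C(\eta+u_k),\qquad |e_k|\le C(\eta+u_k)\beta_k .$$

Thus $u_{k+1}\le C\sum_{i\le k}(\eta+u_i)\beta_i$. The discrete Gronwall inequality gives $u_k\le C\eta$. Since $\eta=o(\sqrt{r_2\ell/p})$, the induction continues to $k=\ell$. This proves (a), and it also gives

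$$p\sum_k|e_k|^2\le CL^2,\qquad p\sum_k|H_k-\bar S_ka_k|^2\le CL^2 . \tag{E.6}$$

Let $\mathsf f$ be either of the linear maps $a\mapsto a_\ell$ and $a\mapsto\sum_{k<\ell}\bar S_ka_k\mathsf C_{0k}$, acting on the path of one channel. Index the channels by superscripts, and put $\Sigma=\mathrm E\,\mathsf f(D^{(1)})\mathsf f(D^{(1)})^\top$.

The inputs $\xi_k$ have covariance at least $I/p$. The Cauchy–Schwarz inequality and (E.6) therefore give

$$\sum_i\mathsf f(E^{(i)})\mathsf f(E^{(i)})^\top\preceq CL^2\Sigma .$$

Apply (E.3) with $\delta_2/2$ in the first channel and with $1/2$ in the others. Then use (E.4) and $m\gg L^2/\delta_2$. We obtain

$$\sum_{i\le m}\mathsf f(a^{(i)})\mathsf f(a^{(i)})^\top\succeq(1-\delta_2/2)\,\mathsf f(\bar a)\mathsf f(\bar a)^\top+\frac m8\Sigma .$$

For the first map $\Sigma\succeq I/p$, which gives (b). For the second, $\mathsf f(\bar a)=\psi_{\Pi_J}(X)^{1/2}$. The second bound in (E.6) then gives (c). □

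#### E.5. The second stage

Each round now consists of a run followed by a compression. Suppose condition $(\ell)$ holds with $\ell<\ell_2$. Perform runs of length $\ell$ until condition $(2\ell)$ holds. We show that this takes $O(L^2)$ rounds, with total gain $O(1/\ell)$. Note that $\eta\le L^{-6}/\ell$.

Number the rounds at this level from $0$, and let $Y^i=X^0+\dots+X^{i-1}$. Suppose Lemma E2 has applied to the first $i\le L^3$ rounds. By part (a), $|J^i-J^0-Y^i|\le Ci\eta$. Hence

$$\mathcal F_{J^i}(X^i)=\mathcal F_{J^0+Y^i}(X^i)+O(i\eta|X^i|),$$

and the same holds for the earlier rounds. Sum the identities $X+\bar j_\ell=j+\mathcal F_J(X)$ over rounds $0,\dots,i$, and use (a) and (A.2). This gives

$$Y^{i+1}\preceq\mathcal F_{J^0}(Y^{i+1})+\big\{2\ell^{-2}+o(|Y^{i+1}|/\ell)\big\}\Pi_{J^0}^{-1}.$$

The matrix $Y^{i+1}$ is bounded, because $\mathcal F_{J^0}$ is. Lemma A3 yields $|Y^{i+1}|\le C_0/\ell$. For large $p$, the constant $C_0$ does not depend on the constants in Lemma E2. So that lemma applies to the next round as well.

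Put $T=L_1\ell$. Among $CL_1$ consecutive stretches of $L_1$ rounds, there is one whose total gain has trace at most $c/T$. Concatenate its noiseless paths. By (a) and (b) they satisfy the hypotheses of Lemma E1, so $\rho\le1+1/(2\ell)$. At the end of the stretch, Lemma E2 gives $|j|\le C/(T\ell)+C\eta/\ell=o(\ell^{-2})$. Thus condition $(2\ell)$ holds.

Consequently condition $(\ell_2)$ is reached after $O(L^3)$ rounds. The total change of state is $O(1/\ell_1)$, which justifies the standing assumption $\Pi_J\succeq I/2$.

#### E.6. Conclusion

Return to the original coordinates, and number all rounds of both stages $i=0,\dots,N-1$. In the first stage put $X^i=j^i$. Let $t_i=1-\delta_1$ or $1-\delta_2$ according to the stage. Then $\prod_it_i\ge1/2$, and in every round

$$j^{i+1}\succeq t_i\{j^i+\mathcal F_{J^i}(X^i)-X^i\}. \tag{E.7}$$

In the first stage $J^{i+1}=J^i+X^i$. In the second stage these two states differ by $O(\eta)$ in $J^\circ$-coordinates, where now $\eta=L\sqrt{\ell_2/p}$.

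Put $\varepsilon_i=0$ in the first stage and $\varepsilon_i=C\eta^2/\delta_2$ in the second. Then $\sum_i\varepsilon_i\le\ell_2^{-2}$. Lemma A1 gives, for every $Z\succeq0$,

$$\begin{aligned}\psi_{\Pi_{J^i+X^i}}(Z/t_i)&\preceq t_i^{-1}\psi_{\Pi_{J^{i+1}}}(Z)+\varepsilon_i\Pi_{J^\circ},\\ \mathcal F_{J^i+X^i}(Z/t_i)&\preceq t_i^{-1}\mathcal F_{J^{i+1}}(Z)+\varepsilon_i\Pi_{J^\circ}^{-1}.\end{aligned} \tag{E.8}$$

For the second line, apply Lemma A1 to both maps in (A.2) and use $\psi_A(X+\varepsilon I)\preceq\psi_A(X)+\varepsilon\|A\|^2I$ in $J^\circ$-coordinates. In the first stage both lines follow from concavity.

Define $Z^N=0$ and $Z^i=X^i+Z^{i+1}/t_i$, and put $Z=Z^0$. By (A.2), (E.7) and (E.8),

$$j^i+\mathcal F_{J^i}(Z^i)-Z^i\preceq t_i^{-1}\{j^{i+1}+\mathcal F_{J^{i+1}}(Z^{i+1})-Z^{i+1}\}+\varepsilon_i\Pi_{J^\circ}^{-1}.$$

We have $\sum_iX^i\preceq Z\preceq2\sum_iX^i$. So $I+Z$ and $I+J^\circ$ are comparable, and $\rho(Z)\le\rho(J^N)+CL^3\eta$. Iterating the last display backwards and using condition $(\ell_2)$, we obtain

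$$j^0+\mathcal F(Z)\preceq Z+C\ell_2^{-2}(I+Z),\qquad \rho(Z)\le1+C/\ell_2 . \tag{E.9}$$

Let $\mathcal V$ be the span of the recorded blocks, which are mutually orthogonal. Let $P_{\mathcal V}$ project onto it, and put $\Gamma=G^\top P_{\mathcal V}G$. The same backward iteration with the first line of (E.8), followed by Lemma E2(c), gives

$$\phi(Z)\preceq2\sum_i\psi_{\Pi_{J^i}}(X^i)+C\ell_2^{-2}\Pi_Z\preceq8\Gamma+C\ell_2^{-2}\Pi_Z . \tag{E.10}$$

The maximum over $v\in\mathcal V$ of the left side of (E.1) equals

$$m_*=\min_\zeta\big\{\|\zeta\|^2+(h-K_0^{1/2}\zeta)^\top\Gamma(h-K_0^{1/2}\zeta)\big\}.$$

Suppose $m_*\le p^{1/4}$. Let $\zeta$ be the minimizer and put $h_0=h-K_0^{1/2}\zeta$. By (A.4) and (E.9), $K_0\preceq K_+\preceq C(I+Z)$. Hence

$$h_0h_0^\top\preceq3h'h'^\top+Cp^{1/4}(I+Z).$$

Since $j^0\succeq h'h'^\top/(5p)$, inequalities (E.9) and (E.10) show that Lemma A5 applies to $h_0/4$, $Z$ and $8\Gamma$, with $\kappa=C/\ell_2$. Here $p\kappa^3\le CL^{14}$. By (A.5),

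$$\Delta^2\le\|\zeta\|^2+h_0^\top Q_*h_0\le C(m_*+L^{14}).$$

Thus, in either case, $\Delta^2\ge L^{62}$ implies $m_*\ge200b$ for large $p$. The program ends with the rounded coefficients of a unit maximizer, and (E.1) holds.

It remains to count bits. The first stage has $O(L^{17})$ mixes, each with $O(L^{42})$ entries of $O(L)$ bits. The second stage and the final coefficients need fewer. The program therefore has length $O(L^{60})\le b$. It involves only polynomially many events of high probability, so all of them hold together with probability tending to one. □

## References

[1] M. Aoshima, K. Yata, Two-sample tests for high-dimension, strongly spiked eigenvalue models. Statist. Sinica 28 (2018) 43–62.

[2] Z. D. Bai, H. Saranadasa, Effect of high dimension: by an example of a two sample problem. Statist. Sinica 6 (1996) 311–329.

[3] J. Baik, G. Ben Arous, S. Péché, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. Ann. Probab. 33 (2005) 1643–1697.

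[4] Z. Bao, D. Wang, Eigenvector distribution in the critical regime of BBP transition. Probab. Theory Related Fields 182 (2022) 399–479.

[5] J. Barbier, G. Reeves, Information-theoretic limits of a multiview low-rank symmetric spiked matrix model. arXiv:2005.08017 (2020).

[6] G. Blanchard, J.-B. Fermanian, Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730 (2021).

[7] A. Bloemendal, B. Virág, Limits of spiked random matrices II. Ann. Probab. 44 (2016) 2726–2769.

[8] E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys. 325 (2014) 333–366.

[9] S. X. Chen, Y. L. Qin, A two-sample test for high-dimensional data with applications to gene-set testing. Ann. Statist. 38 (2010) 808–835.

[10] R. D. Gill, B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1 (1995) 59–79.

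[11] D. Guo, S. Shamai, S. Verdú, Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inform. Theory 51 (2005) 1261–1282.

[12] M. Hyodo, T. Nishiyama, T. Pavlenko, A Behrens–Fisher problem for general factor models in high dimensions. J. Multivariate Anal. 195 (2023) 105162.

[13] M. Lelarge, L. Miolane, Fundamental limits of symmetric low-rank matrix estimation. Probab. Theory Related Fields 173 (2019) 859–929.

[14] H. Li, A. Aue, D. Paul, J. Peng, P. Wang, An adaptable generalization of Hotelling's $T^2$ test in high dimension. Ann. Statist. 48 (2020) 1815–1847.

[15] Z. Li, The algorithmic phase transition in correlated spiked models. arXiv:2511.06040 (2025).

[16] R. S. Liptser, A. N. Shiryaev, Statistics of Random Processes I, second ed. Springer, Berlin, 2001.

[17] Y. Ma, W. Lan, H. Wang, A high dimensional two-sample test under a low dimensional factor structure. J. Multivariate Anal. 140 (2015) 162–170.

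[18] A. Montanari, Estimating random variables from random sparse observations. Eur. Trans. Telecommun. 19 (2008) 385–403.

[19] R. J. Muirhead, Aspects of Multivariate Statistical Theory. Wiley, New York, 1982.

[20] B. D. Robinson, V. Latimer, Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006 (2025).

[21] H. Scheffé, On solutions of the Behrens–Fisher problem, based on the $t$-distribution. Ann. Math. Statist. 14 (1943) 35–44.

[22] P. Wang, When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183 (2026).

[23] R. Wang, X. Xu, On two-sample mean tests under spiked covariances. J. Multivariate Anal. 167 (2018) 225–249.

[24] R. Wang, W. Xu, An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. Biometrika 109 (2022) 1117–1132.

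[25] X. Yang, S. Sen, Y. M. Lu, Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894 (2026).
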